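# On the Effect of Nonignorable Missingness on Instrument Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** An endogenous regressor is often missing for reasons that involve its own value. We study the linear instrumental variables model with continuous errors that are independent of the instruments. The response probability is an unknown, possibly discontinuous, function of the regressor and the outcome. If it is positive and the error density satisfies a dependence condition, a first stage with three values identifies the causal effect. Two values are not enough.

Under smoothness and local nondegeneracy conditions, and for effects bounded away from zero and infinity, we obtain an asymptotically normal estimator and a confidence set that is robust to weak identification. We find the minimax rate for three-valued instruments and for $L\le n$ weak standard normal instruments. In the second case, with concentration parameter of order $\mu^2$, uniformly consistent estimation is possible if and only if $\mu^4/(n+L\sqrt n)\to\infty$. The known condition for complete data is $\mu^4/L\to\infty$.

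## 1 Introduction

Income, consumption and health behavior are typical endogenous regressors, and they are also variables that respondents withhold selectively. McDonough and Millimet (2017) study the bias of two-stage least squares (2SLS) when such a regressor is imputed. Farbmacher and Kann (2019) derive the variance of 2SLS after regression imputation. They assume ignorable missingness, while noting that real data are often not missing at random (NMAR). This leaves two questions. Can the instruments that deal with endogeneity also deal with NMAR? If so, how strong must they be?

We answer both questions when the errors are independent of the instruments and the instruments affect response only through the regressor and the outcome. Neither the error density nor the response probability is parametric. Our starting point is an identity among the complete cases at three instrument values. It gives identification and, under regularity conditions, an estimator that solves one scalar equation. The response probability is never estimated.

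The main result is the exact order of the cost of NMAR. With complete data, $L$ instruments and concentration parameter $\mu^2$, the inverse variance of the usual many-instrument estimators has order
$$\mathcal I=\mu^4/(\mu^2+L),$$
and consistency requires $\mathcal I\to\infty$ (Chao and Swanson, 2005; Hansen et al., 2008; Mikusheva and Sun, 2022). For weak standard normal instruments and an effect bounded away from zero, we show under our regularity conditions that NMAR replaces $\mathcal I$ by $\mathcal I^2/n$. The information per observation is therefore squared. For fixed $L$, the first-stage $F$-statistic must grow faster than $\sqrt n$.

Our exclusion restriction makes the instrument a shadow variable, and we use the observation of Tang et al. (2003) that selection then leaves its conditional distribution unchanged. Tang et al. (2003) and Zhao and Ma (2022) leave response unspecified but use a parametric model for the incomplete variable. Nonparametric identification usually rests on completeness conditions (D'Haultfœuille, 2010). Miao et al. (2015) cover regressions with independent errors and a continuous shadow variable. Breunig and Haan (2021) impose our exclusion restriction on a missing covariate and identify a regression function under partial completeness. Li et al. (2023) estimate means at the root-$n$ rate when a representer equation has a solution. With a three-valued instrument in our model, completeness fails and the representer equation for the mean of the regressor has no solution. Bücker (2026) studies inference as the relevance of a shadow variable vanishes. To our knowledge, the identity and the minimax rates for a structural coefficient given here are new.

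Section 2 introduces the model and the identity. Section 3 treats identification, and Section 4 treats estimation, inference and optimality. Section 5 gives a numerical illustration and Section 6 concludes.

## 2 Setup

### 2.1 Model

Let
$$y_i=x_i\beta+u_i,\qquad x_i=\pi(Z_i)+v_i, \tag{1}$$
where $\pi$ is an unknown function and intercepts are absorbed in the errors. The reduced form is $y=s+r$, with $s=\delta(Z)=\beta\pi(Z)$ and $r=u+\beta v$. Put $W=(x,y)'$ and $\varepsilon=(v,r)'$.

**IV 1.** Observations are i.i.d. and $\pi(Z)$ is not almost surely constant.

**IV 2.** $\varepsilon$ is independent of $Z$ and has a continuous, positive density $f$ on $\mathbb R^2$.

For $\beta\ne0$ write $c=1/\beta$, $d_t=(t,1)'$ and $d=d_c$, so that $W=\varepsilon+sd$. If $f\in C^2$, define
$$H=\partial_v(c\,\partial_v+\partial_r)\log f .$$
This is the mixed partial derivative of the log density of $(v-cr,\,r)=(-cu,\,r)$, that is, the local dependence function of Holland and Wang (1987). It vanishes identically if and only if $u$ and $r$ are independent.

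### 2.2 Missing data

Let $D=1$ if $x$ is recorded and $D=0$ otherwise. We observe $(y,Z,D,Dx)$.

**IV 3.** $P(D=1\mid x,y,Z)=e(x,y)$ for an unknown measurable function $e$.

Response may thus depend on the missing value, on the outcome, and on the structural error $u=y-x\beta$. The law of the observed data is determined by the law of $(y,Z)$ and the complete-case subdensities $e(w)f(w-sd)$.

### 2.3 An identity for the complete cases

Let $\beta\neq0$. Take three instrument values, labeled $z=0,1,2$, with reduced forms $\delta_z$. Normalize $\delta_0=0$ by shifting $\varepsilon$, and let $\rho=\max_{z,z'}|\delta_z-\delta_{z'}|$. The $\delta_z$ are identified because $y$ is always observed. Wherever $e>0$, the log ratios of the complete-case subdensities identify
$$R_z(w)=\log f(w-\delta_zd)-\log f(w).$$

For normal errors with covariance $\Omega$,
$$R_z(w)=\delta_z\,d'\Omega^{-1}(w-E\varepsilon)-\tfrac12\delta_z^2\,d'\Omega^{-1}d .$$
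The slopes reveal $\Omega^{-1}d$. To recover $c$ we also need $d'\Omega^{-1}d$, the curvature of the intercepts in $\delta_z$. A curvature requires three points, and its effect is of second order in instrument strength.

The next lemma does this without normality. Fix a smooth, compactly supported probability density $\varphi$ on $\mathbb R^2$ and let
$$A_z(\vartheta)=\int\varphi(w+\vartheta)R_z(w)\,dw,\qquad 
\Psi(t)=\int_0^{\delta_2}A_1(ad_t)\,da-\int_0^{\delta_1}A_2(ad_t)\,da. \tag{2}$$

**Lemma 1.** *Under IV 2, $\Psi(c)=0$. If $f\in C^2$ and the $\delta_z$ are distinct, then for every $t$,*
$$\Psi(t)=\tfrac12(t-c)\,\delta_1\delta_2(\delta_2-\delta_1)\,\bar H(t). \tag{3}$$
*Here $\bar H(t)$ is the average of $H$ under a probability measure supported within distance $2\rho(1+\max\{|c|,|t|\})$ of the support of $\varphi$.*

*Proof.* See Appendix A.1.

## 3 Identification

We call $\beta$ identified if every model that satisfies IV 1–3 and generates the same observed law has the same coefficient.

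**Proposition 1.** *Assume IV 1–3 and $e>0$ almost everywhere. If $\beta=0$, it is identified. If $\beta\ne0$ and $f\in C^2$, it is identified in each of the following cases.*

*(a) The support of $s$ has at least three points, and there are arbitrarily large discs on which $H$ has no zero.*

*(b) The support of $s$ has an accumulation point, and $u$ and $r$ are dependent.*

*Conversely, suppose that $\beta\neq0$ and that $u$ and $r$ are independent. Then for every $\beta^*\ne0$ there is a positive $e$ for which the observed law is also generated by a model with coefficient $\beta^*$.*

*Proof.* See Appendix A.2.

For normal errors, $H=-(\sigma_u^2+\beta\sigma_{uv})/(\beta\det\Omega)$. The condition on $H$ in (a) then holds unless $\beta\sigma_{uv}=-\sigma_u^2$. In particular, it holds whenever OLS is biased away from zero. It always holds for bivariate Student errors, because $H$ is then a nonzero rational function and so has no zeros far out in some open cone.

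Our negative results start from a *benchmark*. This is a model with $\beta\ne0$, centered normal errors with $\operatorname{Cov}(u,r)\ne0$, and $x$ missing completely at random with probability $p\in(0,1)$. For a benchmark, put
$$\gamma=\frac{\operatorname{Cov}(v,r)}{\operatorname{Var}(r)},\qquad \sigma^2=\operatorname{Var}(v\mid r),\qquad \kappa=c-\gamma\ne0 .$$

**Lemma 2.** *Take a benchmark and numbers $\eta>0$, $m\in\mathbb R$ and $k\ge0$. Let $\tau=\eta\kappa^2/(2\sigma^2)$. Suppose that $(1-p)\sqrt{1+\eta}\,\exp(\tau k)\le1$ and $c+\eta\kappa\ne0$. Then there is a model $P_\eta$ satisfying IV 1–3, with normal errors and coefficient $\beta_\eta=1/(c+\eta\kappa)$, in which*
$$P_\eta(D=1\mid y,Z)=(1-p)\exp\{\tau k-\tau(s-m)^2\}. \tag{4}$$
*The law of $(y,Z)$ and the law of $x$ given $(y,Z,D=1)$ are those of the benchmark.*

**Proposition 2.** *Take a benchmark in which $s$ has finite support. For all small $\eta>0$, its observed law is also generated by a model with coefficient $\beta_\eta\neq\beta$ in each of the following cases.*

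*(a) IV 1–3 are maintained and $s$ takes two values.*

*(b) IV 3 is relaxed so that $e$ may depend on $Z$.*

*(c) IV 2 is relaxed to $E[\varepsilon\mid Z]=0$ with constant $\operatorname{Var}(\varepsilon\mid Z)$.*

*Proof.* See Appendix A.3 for both results.

Hence the third value, the exclusion restriction and a restriction beyond homoskedasticity are each needed.

## 4 Estimation and Inference

### 4.1 The estimator

We begin with $Z\in\{0,1,2\}$ and write $p_z=P(Z=z)$. The researcher chooses a bound $M>1$, a square $B\subset\mathbb R^2$, and a density $\varphi$ supported in the interior of $B$. The constant $C$ below need not be known.

**IV 4.** $1/M\le|\beta|\le M$ and $Er^4\le C$. The density $f$ is in $C^3$, and its derivatives of orders zero to three are bounded by $C$. On $B$, $f\ge1/C$ and $e\ge1/C$.

**IV 5.** $Z\in\{0,1,2\}$ and $\delta_0=0$. For each $z$, $p_z\ge1/C$ and $f(w-\delta_zd)\ge1/C$ on $B$. The square $B$ contains all points within distance $6M\rho+1/C$ of the support of $\varphi$.

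**IV 6.** $|H|\ge1/C$ on $B$.

The function $e$ may be discontinuous anywhere and may vanish outside $B$, as it does under a detection limit.

Let $q_z(w)=P(Z=z\mid W=w)$, so that $R_z=\log(q_z/p_z)-\log(q_0/p_0)$. The estimator has three steps.

1. From all observations, compute the frequencies $\hat p_z$, the group means $\bar y_z$, and $\hat\delta_z=\bar y_z-\bar y_0$.
2. Divide $B$ into $\lceil n^{1/5}\rceil^2$ equal squares. In each, regress $1\{Z_i=z\}$ on a quadratic in $W_i$ among the complete cases. Write the fit as $\hat q_z(w)=\sum_i\ell_i(w)1\{Z_i=z\}$.
3. Insert these estimates into (2) to obtain $\hat\Psi$. Let $\hat c$ minimize $|\hat\Psi|$ on $[-2M,2M]$, and set $\hat\beta=1/\hat c$.

Undefined quantities may be assigned arbitrary values. For the variance estimator, define
$$k_1(w)=\int_0^{\delta_2}\varphi(w+ad_t)\,da,\qquad k_2(w)=-\int_0^{\delta_1}\varphi(w+ad_t)\,da,\qquad k_0=-k_1-k_2,$$
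$$G_1=-A_2(\delta_1d_t),\qquad G_2=A_1(\delta_2d_t),\qquad G_0=-G_1-G_2,\qquad K_z=\int k_z .$$
With hats denoting plug-in estimates, let $\hat V(t)=n^{-1}\sum_i\hat\psi_i(t)^2$, where
$$\hat\psi_i(t)=\sum_z\Big(n\int_B\frac{\hat k_z\ell_i}{\hat q_z}\Big)\big(1\{Z_i=z\}-\hat q_z(W_i)\big)+\frac{\hat G_{Z_i}(y_i-\bar y_{Z_i})-\hat K_{Z_i}}{\hat p_{Z_i}} .$$
The sum over $z$ is zero unless $D_i=1$ and $W_i\in B$.

The relevant measure of strength is
$$\Delta=|\delta_1\delta_2(\delta_2-\delta_1)|/\rho ,$$
the product of the two gaps between the ordered values $\delta_z$.

**Proposition 3.** *Consider any sequence of models satisfying IV 1–5 with fixed $B,\varphi,M,C$.*

*(a) If $\sqrt n\rho\to\infty$, then $\sqrt n\,\hat\Psi(1/\beta)/\hat V(1/\beta)^{1/2}\xrightarrow{d}N(0,1)$.*

*(b) If IV 6 holds and $\sqrt n\Delta\to\infty$, then $\hat\beta-\beta=O_p\big(1/(\sqrt n\Delta)\big)$ and*
$$\frac{\hat\beta-\beta}{\widehat{se}}\xrightarrow{d}N(0,1),\qquad\text{where}\quad \widehat{se}=\frac{\hat\beta^2\,\hat V(\hat c)^{1/2}}{\sqrt n\,|\hat\Psi'(\hat c)|}.$$

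*Proof.* See Appendix A.4.

Part (a) does not require identification, so it can be inverted as in Anderson and Rubin (1949). Let $\hat\rho$ be the range of the $\hat\delta_z$.

**Corollary 1.** *The set of all $b$ with $1/M\le|b|\le M$ for which*
$$n\hat\Psi(1/b)^2\le\chi^2_{1,1-\alpha}\hat V(1/b)\qquad\text{or}\qquad n\hat\rho^2\le\log n$$
*has asymptotic coverage at least $1-\alpha$, uniformly over models satisfying IV 1–5.*

*Proof.* See Appendix A.4.

The hypothesis $\beta=0$ can be tested from the reduced form, which missingness does not affect.

### 4.2 The required instrument strength

Fix $B,\varphi,M$ and a sufficiently large $C$. Let $\mathcal P_n$ be either of the following classes.

**(I) Three values.** Given $(\delta_1,\delta_2)$ with $\Delta>0$ that meet the distance condition in IV 5, the class contains all models with this reduced form that satisfy IV 1–6. Put $\Delta_n=\Delta$.

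**(II) Normal instruments.** Given $1\le L\le n$ and $0<\rho\le\rho_0$, the class contains all models that satisfy IV 1–4 and IV 6 and have
$$Z\sim N(0,I_L),\qquad s=Z'\delta,\qquad \rho/2\le\|\delta\|\le2\rho .$$
Here $\rho_0\le1$ is a small constant depending only on $B,\varphi,M,C$. Put
$$\Delta_n=\rho^2\min\{1,\,n\rho^2/L\}.$$

The quantities $\delta_1,\delta_2,L,\rho$ may vary with $n$.

**Proposition 4.** *The following statements hold for both classes.*

*(a) There is $\eta_1>0$ such that, for all large $n$ and every estimator $\tilde\beta$,*
$$\sup_{P\in\mathcal P_n}P\Big(|\tilde\beta-\beta|\ge\eta_1\min\Big\{1,\frac1{\sqrt n\Delta_n}\Big\}\Big)\ge\frac14 .$$

*(b) If $\sqrt n\Delta_n\to\infty$, there is an estimator with error $O_p\big(1/(\sqrt n\Delta_n)\big)$ uniformly over $\mathcal P_n$.*

*Uniformly consistent estimation is therefore possible if and only if $\sqrt n\Delta_n\to\infty$. In class (II), with $\mu^2=n\rho^2$, this condition is*
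$$\frac{\mu^4}{n+L\sqrt n}\to\infty. \tag{5}$$

*Proof.* See Appendix A.5.

In class (II), $\sqrt n\Delta_n$ is within a factor of two of $\mathcal I/\sqrt n$, which gives the comparison in the introduction. Up to order $\sqrt n$ instruments can be used without changing the threshold $\mu^2\gg\sqrt n$. Beyond that, the threshold is $\mu^2\gg L^{1/2}n^{1/4}$.

The lower bound uses only normal errors. Knowing that the errors are normal would therefore not improve the rate.

## 5 Numerical Illustration

We evaluate Lemma 2 in a homoskedastic normal version of the design of Farbmacher and Kann (2019). Let $\beta=0.5$, $\sigma_u^2=\sigma_v^2=1$, $\sigma_{uv}=0.3$ and $p=0.4$. Take three normal instruments with $\pi(Z)\sim N(0,300/n)$, so that the full-sample $F$-statistic is about 100. Their Corollary 1 gives a standard error of $0.062$ at every $n$.

Here $\kappa\approx1.484$ and $\sigma^2\approx0.587$. Lemma 2 with $\eta=1$ and $m=k=0$ gives an NMAR model with coefficient $0.287$, which is $3.4$ standard errors from $0.5$. By (4), the chi-square divergence per observation is at most $\frac{1-p}{p}\tau^2Es^4$. Pinsker's inequality then bounds the total variation distance between the two samples by $212/\sqrt n$.

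At $n=10^6$, any test with level 5% under the NMAR model has power below 27% under the benchmark, although $F\approx100$. A fixed cutoff for $F$ thus cannot certify instruments as strong under NMAR.

## 6 Conclusion

Under independent errors, an exclusion restriction for response and a dependence condition, the same instruments can correct for both endogeneity and nonignorable missingness. The strength that matters is of second order in the reduced form. For three values it is the product of two gaps, and for normal instruments it leads to threshold (5).

Our results concern continuous variables and a constant effect. The estimator needs a region on which $H$ keeps its sign. We have shown that its rate is optimal, but we make no such claim for its variance constant.

## References

Anderson, T. W. and H. Rubin (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Annals of Mathematical Statistics* 20, 46–63.

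Breunig, C. and P. Haan (2021). Nonparametric regression with selectively missing covariates. *Journal of Econometrics* 223, 28–52.

Bücker, M. (2026). The price of a weak shadow variable: inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695.

Chao, J. C. and N. R. Swanson (2005). Consistent estimation with a large number of weak instruments. *Econometrica* 73, 1673–1692.

D'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *Journal of Econometrics* 154, 1–15.

Farbmacher, H. and A. Kann (2019). On the effect of imputation on the 2SLS variance. arXiv:1903.11004.

Hansen, C., J. Hausman and W. Newey (2008). Estimation with many instrumental variables. *Journal of Business & Economic Statistics* 26, 398–422.

Holland, P. W. and Y. J. Wang (1987). Dependence function for continuous bivariate densities. *Communications in Statistics – Theory and Methods* 16, 863–876.

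Li, W., W. Miao and E. Tchetgen Tchetgen (2023). Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution. *Journal of the Royal Statistical Society B* 85, 913–935.

McDonough, I. K. and D. L. Millimet (2017). Missing data, imputation, and endogeneity. *Journal of Econometrics* 199, 141–155.

Miao, W., et al. (2015). Identification, doubly robust estimation, and semiparametric efficiency theory of nonignorable missing data with a shadow variable. arXiv:1509.02556.

Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. *Review of Economic Studies* 89, 2663–2686.

Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica* 62, 1349–1382.

Tang, G., R. J. A. Little and T. E. Raghunathan (2003). Analysis of multivariate missing data with nonignorable nonresponse. *Biometrika* 90, 747–764.

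Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zhao, J. and Y. Ma (2022). A versatile estimation procedure without estimating the nonignorable missingness mechanism. *Journal of the American Statistical Association* 117, 1916–1930.

## A Appendix

We write $\lesssim$ for an inequality up to a constant that does not depend on $n$ or on the model within the class considered.

### A.1 Proof of Lemma 1

Let $\Lambda(\vartheta)=\int\varphi(w)\log f(w-\vartheta)\,dw$, so that
$$A_z(\vartheta)=\Lambda(\vartheta+\delta_zd)-\Lambda(\vartheta).$$
Put $N(a)=\int_0^a\Lambda(bd)\,db$. At $t=c$, both integrals defining $\Psi$ equal $N(\delta_1+\delta_2)-N(\delta_1)-N(\delta_2)$. Hence $\Psi(c)=0$.

Now let $f\in C^2$ and $S=d'\nabla\Lambda$. Then
$$A_z(\vartheta)=\int_0^{\delta_z}S(\vartheta+bd)\,db,\qquad \partial_1S(\vartheta)=\int\varphi(w)H(w-\vartheta)\,dw,$$
and therefore
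$$\Psi(t)=\int_0^{\delta_2}\!\!\int_0^{\delta_1}\{S(ad_t+bd)-S(bd_t+ad)\}\,db\,da .$$
The two arguments of $S$ differ by $(a-b)(t-c)(1,0)'$. Thus
$$\Psi(t)=(t-c)\int_0^{\delta_2}\!\!\int_0^{\delta_1}(a-b)\,Q_t(a,b)\,db\,da,$$
where $Q_t(a,b)=Q_t(b,a)$ is the mean of $\partial_1S$ on the segment joining them.

If $\delta_1$ and $\delta_2$ have opposite signs, $a-b$ has one sign on the rectangle of integration. Otherwise, the largest square in the rectangle with a corner at the origin contributes zero by symmetry, and $a-b$ has one sign on the remainder. In both cases the double integral equals
$$\int_0^{\delta_2}\!\!\int_0^{\delta_1}(a-b)\,db\,da=\tfrac12\delta_1\delta_2(\delta_2-\delta_1)$$
times an average of $Q_t$, with nonnegative weights that do not depend on $t$. All segments lie within distance $2\rho(1+\max\{|c|,|t|\})$ of the origin. ∎

### A.2 Proof of Proposition 1

The laws of $y$ given $Z$ form a location family. They determine $\delta(\cdot)$ almost everywhere, up to a constant. By IV 1, $\delta(Z)$ is constant if and only if $\beta=0$. This settles the case $\beta=0$.

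Let $\beta\ne0$, and take an observationally equivalent model with coefficient $\beta^*$, which must be nonzero. For instrument values in a set of probability one, the two models have the same reduced-form differences and the same complete-case subdensities. These subdensities are positive almost everywhere. For any triple from this set and any $\varphi$, the models therefore have the same $\Psi$. Lemma 1, applied to the second model, gives $\Psi(1/\beta^*)=0$. By (3), it remains to choose a triple with distinct $\delta_z$ and a $\varphi$ such that $\bar H(1/\beta^*)\ne0$.

In case (a), take any such triple and center $\varphi$ in a sufficiently large disc on which $H$ has no zero. By continuity, $H$ has one sign there.

In case (b), $H$ is not identically zero, so it has one sign on some disc. The accumulation point supplies triples with distinct $\delta_z$ and arbitrarily small $\rho$. The normalization $\delta_0=0$ only translates the disc. Take $\rho$ small and $\varphi$ concentrated near its center.

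For the converse, independence gives $f(v,r)=g(v-cr)f_r(r)$ with positive continuous densities $g$ and $f_r$. Let $c^*=1/\beta^*$. Define a second model with first stage $c^*s$ and error density $g(v-c^*r)f_r(r)$. The two densities of $W$ given $Z$ are
$$g(x-cy)f_r(y-s)\qquad\text{and}\qquad g(x-c^*y)f_r(y-s).$$
They have the same $y$-marginal. The response probabilities
$$e=\min\Big\{1,\frac{g(x-c^*y)}{g(x-cy)}\Big\},\qquad e^*=\min\Big\{1,\frac{g(x-cy)}{g(x-c^*y)}\Big\}$$
make their complete-case subdensities equal. ∎

### A.3 Proofs of Lemma 2 and Proposition 2

**Lemma 2.** Let $\xi=x-\gamma y$ and $\lambda=1+\eta$. In the benchmark, $\xi\mid y,Z\sim N(\kappa s,\sigma^2)$. Keep the law of $(y,Z)$ and define $P_\eta$ by
$$\xi\mid y,Z\sim N\big(\kappa m+\lambda\kappa(s-m),\,\lambda\sigma^2\big),\qquad 
e_\eta(x,y)=(1-p)\sqrt\lambda\,\exp\Big\{\tau k-\frac{\eta(\xi-\kappa m)^2}{2\lambda\sigma^2}\Big\}. \tag{6}$$
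Then $0<e_\eta\le1$. The vector $(x-(c+\eta\kappa)s,\;y-s)$ is nondegenerate normal and independent of $Z$, so IV 1–3 hold with coefficient $\beta_\eta$. Expanding the squares shows that $e_\eta$ times the normal density in (6) equals the right side of (4) times the $N(\kappa s,\sigma^2)$ density. This proves the lemma.

**Proposition 2.** For (a), let $m$ be the midpoint of the two values and let $k$ be the common value of $(s-m)^2$. Then (4) equals $1-p$.

For (b), take $m=k=0$ and replace $e_\eta$ by $e_\eta\exp(\tau s^2)$, which is at most one for small $\eta$.

For (c), let $s_j$ be the distinct support points and let $\phi_j$ be the $N(\kappa s_j,\sigma^2)$ density. The functions $\xi^l\phi_j(\xi)$, $l=0,1,2$, are linearly independent on $[0,1]$. Inverting their Gram matrix gives a function $g$, supported on $[0,1]$ and with $\sup|g|=O(\eta)$, such that for all $j$
$$\int g\phi_j=0,\qquad\int\xi g\phi_j=\eta\kappa s_j,\qquad\int\xi^2g\phi_j=(\lambda^2-1)\kappa^2s_j^2 .$$
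For small $\eta$, $(1+g)\phi_j$ is a density with mean $\lambda\kappa s_j$ and variance $\sigma^2$. Use it as the law of $\xi$ given $(y,Z)$ when $s=s_j$, and put $e=(1-p)/(1+g(\xi))$. The observed law is unchanged. The errors $(x-(c+\eta\kappa)s,\;y-s)$ have conditional mean zero and constant conditional covariance. ∎

### A.4 Proofs of Proposition 3 and Corollary 1

We linearize a plug-in estimator in the manner of Newey (1994), keeping track of $\rho$. By IV 5, $\rho$ is bounded. Since $\Delta\le\rho^2/4$, we have $\sqrt n\rho\to\infty$ in both parts of the proposition.

**Step 1: the cell regressions.** The cells have side $h\asymp n^{-1/5}$. Put $\alpha_n=\{\log n/(nh^2)\}^{1/2}$. On a cell $I$, let $\chi(w)$ collect the six monomials of degree at most two, in coordinates that map $I$ onto the unit square. Define
$$\Gamma_I=h^{-2}E[D\,1\{W\in I\}\chi(W)\chi(W)'],$$
and let $\hat\Gamma_I$ be its sample analogue.

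The complete-case subdensity of $W$ lies between $C^{-2}$ and $C$ on $B$. Hence the eigenvalues of $\Gamma_I$ are bounded above and away from zero. Bernstein's inequality and a union bound give $\max_I\|\hat\Gamma_I-\Gamma_I\|=O_p(\alpha_n)$. For $w\in I$,
$$\ell_i(w)=(nh^2)^{-1}D_i1\{W_i\in I\}\,\chi(w)'\hat\Gamma_I^{-1}\chi(W_i).$$
Let $\mathcal F$ be generated by all $(W_i,D_i)$. On an event in $\mathcal F$ with probability tending to one,
$$\sup_w\sum_i|\ell_i(w)|\lesssim1,\qquad \max_i\int|\ell_i|\lesssim 1/n .$$
We work on this event.

By IV 3, the variables $\zeta_{iz}=1\{Z_i=z\}-q_z(W_i)$ are centered and independent across $i$ given $\mathcal F$. On $B$, $q_z$ is bounded away from zero and has bounded third derivatives. The weights $\ell_i$ reproduce quadratics, so
$$\hat q_z-q_z=\sum_i\ell_i\zeta_{iz}+O(h^3).$$
Hoeffding's inequality, applied to each cell and monomial, shows that this is $O_p(\alpha_n)$ uniformly on $B$. Since $h^3+\alpha_n^2=o(n^{-1/2})$,
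$$\log\hat q_z-\log q_z=q_z^{-1}\sum_i\ell_i\zeta_{iz}+o_p(n^{-1/2})\quad\text{uniformly on }B. \tag{7}$$

**Step 2: uniform bounds.** Let $\mathcal D$ be the disc of radius $6M\rho+1/C$ about the origin. For $\vartheta\in\mathcal D$, $\varphi(\cdot+\vartheta)$ is supported in $B$. The process
$$\vartheta\mapsto\sum_i\zeta_{iz}\int\varphi(w+\vartheta)\frac{\ell_i(w)}{q_z(w)}\,dw$$
and its derivatives up to order three are centered given $\mathcal F$, with conditional variance $O(1/n)$. Its norm in the Sobolev space $W^{3,2}(\mathcal D)$ is therefore $O_p(n^{-1/2})$. In two dimensions this norm controls the $C^1$ norm. The embedding constant is uniform because the radius of $\mathcal D$ is bounded above and below. Together with (7) and $\hat p_z-p_z=O_p(n^{-1/2})$, this gives
$$\|\hat A_z-A_z\|_{C^1(\mathcal D)}=O_p(n^{-1/2}),\qquad\|A_z\|_{C^1(\mathcal D)}\lesssim\rho . \tag{8}$$
The second bound holds because $|R_z|\lesssim\rho$ on $B$.

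We also have $\hat\delta_z-\delta_z=O_p(n^{-1/2})=o_p(\rho)$. With probability tending to one, all arguments $ad_t$ used by the estimator thus lie in $\mathcal D$. From (2) and (8),
$$\sup_{|t|\le2M}\big\{|\hat\Psi(t)-\Psi(t)|+|\hat\Psi'(t)-\Psi'(t)|\big\}=O_p(\rho/\sqrt n). \tag{9}$$

**Step 3: linearization at $t=c$.** The expression for $\Psi$ is linear in $(A_1,A_2)$. Its derivatives with respect to the limits of integration $\delta_1,\delta_2$ are $G_1,G_2$. Since $\Psi(c)=0$, (8) gives
$$\hat\Psi(c)=\sum_z\int k_z\log\frac{\hat q_z}{q_z}-\sum_zK_z\log\frac{\hat p_z}{p_z}+\sum_zG_z\big(\bar y_z-E[y\mid Z=z]\big)+O_p(1/n).$$
The remainder is $o_p(\rho/\sqrt n)$, and $k_z$, $K_z$ and $G_z$ are all $O(\rho)$.

Let $\tilde\omega_{iz}=n\int k_z\ell_i/q_z$. Let $\omega_{iz}$ be the same quantity with $\Gamma_I$ in place of $\hat\Gamma_I$. Then $\omega_{iz}$ depends only on $(W_i,D_i)$, and
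$$|\omega_{iz}|\lesssim\rho,\qquad\max_{i,z}|\tilde\omega_{iz}-\omega_{iz}|=O_p(\rho\alpha_n).$$
Taking the variance given $\mathcal F$ shows that $n^{-1}\sum_i(\tilde\omega_{iz}-\omega_{iz})\zeta_{iz}=o_p(\rho/\sqrt n)$. Using (7) and $\sum_zK_z=0$, we obtain
$$\hat\Psi(c)=\frac1n\sum_i\psi_i+o_p(\rho/\sqrt n),\qquad
\psi_i=\sum_z\omega_{iz}\zeta_{iz}+\frac{G_{Z_i}(r_i-Er)-K_{Z_i}}{p_{Z_i}} . \tag{10}$$
For each $n$, the $\psi_i$ are i.i.d. with mean zero and $E\psi_i^4\lesssim\rho^4$.

**Step 4: the variance.** The supports of the $k_z$ are at distance at least $1/C$ from the boundary of $B$. For large $n$, all $\omega_{iz}$ therefore vanish when $W_i$ lies in a corner square of $B$ with side $1/(2C)$.

Since $(K_0,K_1,K_2)=(\delta_1-\delta_2,\,\delta_2,\,-\delta_1)$, some $z$ has $|K_z|=\rho$. For this value of $Z$ and for $W$ in the corner square, $p_z\psi$ equals the affine function
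$$G_z\big(y-E[y\mid Z=z]\big)-K_z .$$
This function has absolute value $\rho$ at the bounded point $E[y\mid Z=z]$. By equivalence of norms on affine functions, its squared integral over the corner square is $\gtrsim\rho^2$. IV 5 then yields $E\psi_i^2\gtrsim\rho^2$. Lyapunov's theorem applies to (10), and Chebyshev's inequality gives $n^{-1}\sum_i\psi_i^2/E\psi_1^2\xrightarrow{p}1$.

Let $\hat t-c\xrightarrow{p}0$. The estimates $\hat k_z,\hat K_z,\hat G_z$ at $\hat t$ differ from their population values at $c$ by $o_p(\rho)$, uniformly in $w$. With Step 1 this gives
$$\max_i\frac{|\hat\psi_i(\hat t)-\psi_i|}{1+|r_i|}=o_p(\rho).$$
Hence $\hat V(\hat t)/E\psi_1^2\xrightarrow{p}1$. Taking $\hat t=c$ proves (a).

**Step 5: the estimator.** Under IV 6, $H$ has one sign on $B$. By Lemma 1, $\Psi$ changes sign at $c$ and
$$|\Psi(t)|\ge\frac{\rho\Delta}{2C}|t-c|\qquad\text{for }|t|\le2M .$$
By (9) and $\sqrt n\Delta\to\infty$, we have $\hat\Psi(\hat c)=0$ with probability tending to one, and $\hat c-c=O_p(1/(\sqrt n\Delta))$.

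The third derivatives of $\log f$ are bounded on $B$, and the weights in Appendix A.1 do not depend on $t$. So $\bar H'$ is bounded, and $\Psi'(t)=\Psi'(c)\{1+O(|t-c|)\}$. By (9), $\hat\Psi'(t)/\Psi'(c)\xrightarrow{p}1$ uniformly for $t$ between $c$ and $\hat c$. The mean value theorem gives
$$\hat\beta-\beta=-\hat\beta\beta(\hat c-c)=\frac{\hat\beta^2\,\hat\Psi(c)}{\hat\Psi'(\hat c)}\{1+o_p(1)\}.$$
Part (b) follows from Step 4.

**Corollary 1.** Every sequence of models has a subsequence along which $\sqrt n\rho$ either diverges or stays bounded. In the first case part (a) applies. In the second, $n\hat\rho^2=O_p(1)$, so the set is the whole parameter space with probability tending to one. ∎

### A.5 Proof of Proposition 4

**Upper bounds.** For class (I), the bound is Proposition 3(b), which holds along every sequence of models.

For class (II), split the sample in half. Let $\hat m$ be the mean of $Z_iy_i$ in the first half, and put $\hat\theta=\hat m/\|\hat m\|$ and $a=\delta'\hat\theta$. We have
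$$E\hat m=\delta,\qquad\operatorname{Var}(\delta'\hat m)\lesssim\rho^2/n,\qquad E\|\hat m\|^2\lesssim\rho^2+L/n .$$
Since $n\rho^2\to\infty$, it follows that
$$a^{-2}=O_p\big((\rho^2+L/n)/\rho^4\big)=O_p(1/\Delta_n). \tag{11}$$

Condition on the first half. In the second half, $T=Z'\hat\theta$ is standard normal and $s=aT+s_\perp$, where $s_\perp\sim N(0,\|\delta\|^2-a^2)$ is independent of $(T,\varepsilon)$. Retain each observation with probability
$$1\{-3/2\le T<3/2\}\exp\{(T^2-9/4)/2\}.$$
The number retained is of order $n$ with probability tending to one. Given this number, the retained observations are i.i.d. with $T$ uniform.

Write $T=z+U$, with $z\in\{0,1,2\}$ and $U\in[-3/2,-1/2)$. Then $z$ and $U$ are independent, and
$$W=\varepsilon^*+az\,d,\qquad\varepsilon^*=\varepsilon+(aU+s_\perp)d .$$
This is a three-valued model with the same $\beta$ and $e$, with $\delta_z=az$ and $\Delta=a^2$. Its error density is $f^*(w)=Ef(w-(aU+s_\perp)d)$. The derivatives of $f^*$ up to order three are bounded by $C$, and those of orders zero to two are within $O(\rho)$ of the derivatives of $f$. For small $\rho_0$, IV 1–6 therefore hold with a larger fixed constant. Proposition 3(b) and (11) give the rate.

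**Lower bounds: common setup.** Fix any benchmark coefficient with $1/M<|\beta|<M$, together with its error law and $p$. Put
$$\eta=\eta_0\min\{1,1/(\sqrt n\Delta_n)\}$$
for a small constant $\eta_0$. We use Lemma 2 with bounded $m$ and $k$. By (6), the resulting models have normal errors with parameters in a compact set, response probabilities bounded below on $B$, and $H=-\kappa/\sigma^2$. They and the benchmark thus belong to $\mathcal P_n$ when $C$ is large. Also, $|\beta_\eta-\beta|\gtrsim\eta$.

By Le Cam's argument (Tsybakov, 2009, Chapter 2), it suffices to find two mixtures of $n$-sample laws from $\mathcal P_n$, with coefficients $\beta$ and $\beta_\eta$, whose total variation distance is at most $1/2$. Any estimator then errs by at least $|\beta_\eta-\beta|/2$ with probability at least $1/4$ under one of them.

**Lower bound for class (I).** Take $p_z=1/3$. Let $m$ be the midpoint of the extreme values of $s$, and let $k=\rho^2/4$. Then $k-(s-m)^2$ equals zero at the extreme values and $\Delta$ at the middle value. By Lemma 2, the observed laws differ only in the response probability of the middle group, which is $(1-p)\exp(\tau\Delta)$ instead of $1-p$. The Kullback–Leibler divergence between the samples is therefore $\lesssim n\eta^2\Delta^2\le\eta_0^2$. Pinsker's inequality completes this case.

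**Lower bound for class (II).** Draw $\delta\sim N(0,\rho^2I_L/L)$. The shell $\mathcal S=\{\rho/2\le\|\delta\|\le2\rho\}$ has probability at least some $\nu>0$ for all $L$.

Under the null mixture, use the benchmark for every $\delta$. Under the alternative mixture, use the benchmark off $\mathcal S$. On $\mathcal S$, use $P_\eta$ with $m=0$ and $k=\log(1+2\tau\|\delta\|^2)/(2\tau)\le\|\delta\|^2$. The response probability (4) is then $(1-p)\{1+g_\delta(Z)\}$, where
$$g_\delta(Z)=1\{\delta\in\mathcal S\}\Big[\sqrt{1+2\tau\|\delta\|^2}\,\exp\{-\tau(Z'\delta)^2\}-1\Big],\qquad E_Zg_\delta=0 .$$
The mixtures agree off $\mathcal S$. If their total variation distance is at most $\nu/2$, the mixtures conditioned on $\mathcal S$ are therefore at distance at most $1/2$, as required. We bound the distance in three steps.

*Reduction.* Let $\mathbf Z$ be the $n\times L$ instrument matrix and $\mathbf D$ the vector of response indicators. Given $(\mathbf Z,\mathbf D,\delta)$, stack all $y_i/\operatorname{sd}(r)$ and all observed $\xi_i/\sigma$. By Lemma 2, this vector is $N(X\delta,I)$ under both mixtures, where $X$ depends only on $(\mathbf Z,\mathbf D)$ and $\|X\|\lesssim\|\mathbf Z\|$ in operator norm.

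Since $L\le n$, the standard Gaussian matrix bound gives $P(\|\mathbf Z\|>3\sqrt n)\le\exp(-n/2)$. Outside this event, $\|X\|^2\le C_1n$ for a constant $C_1$. Introduce
$$Y=\delta+N\big(0,I_L/(C_1n)\big)$$
with independent noise. The stacked vector can then be simulated as $XY$ plus independent $N(0,\,I-XX'/(C_1n))$ noise, by the same rule under both mixtures. Up to an $o(1)$ term, it thus suffices to bound the distance between the two laws of $(Y,\mathbf Z,\mathbf D)$.

*Second moment.* Under the null, $(\mathbf Z,\mathbf D)$ is independent of $(\delta,Y)$. The likelihood ratio is the average, over the law of $\delta$ given $Y$, of
$$\prod_{i=1}^n\Big\{1+\frac{D_i-(1-p)}{p}\,g_\delta(Z_i)\Big\}.$$
Let $\delta$ and $\tilde\delta$ be conditionally independent draws given $Y$. The chi-square divergence satisfies
$$1+\chi^2=E\Big(1+\frac{1-p}{p}E_Z[g_\delta g_{\tilde\delta}]\Big)^n. \tag{12}$$
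The inner expectation is zero unless both draws lie in $\mathcal S$. In that case a Gaussian integral gives, for small $\eta_0$,
$$0\le E_Z[g_\delta g_{\tilde\delta}]=\Big(1-\frac{4\tau^2(\delta'\tilde\delta)^2}{(1+2\tau\|\delta\|^2)(1+2\tau\|\tilde\delta\|^2)}\Big)^{-1/2}-1\le4\tau^2(\delta'\tilde\delta)^2 .$$

*The inner product.* The pairs $(\delta_j,\tilde\delta_j)$, $j\le L$, are i.i.d. centered normal. They have variances $\rho^2/L$ and correlation
$$\varrho=\frac{\rho^2/L}{\rho^2/L+1/(C_1n)},$$
so $\varrho\rho^2\lesssim\Delta_n$. Write $\delta'\tilde\delta=\rho^2(\varrho+J)$. Then $J$ is an average of $L$ independent centered variables with uniformly bounded subexponential norms, and $|J|\le5$ when both draws lie in $\mathcal S$. By Bernstein's inequality, $J^*=\sqrt L\,J\,1\{|J|\le5\}$ satisfies
$$P(|J^*|>t)\le2\exp(-t^2/C_2)\qquad\text{for all }t>0,$$
with an absolute constant $C_2$.

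If $n\rho^2\ge\sqrt L$, then $n\rho^4/L\le n\Delta_n^2$. Otherwise $n\rho^4/L\le1$. In both cases $n\eta^2\rho^4/L\le\eta_0^2$. Since also $n\eta^2\Delta_n^2\le\eta_0^2$, (12) yields
$$1+\chi^2\le E\exp\{C_3\eta_0^2(1+J^{*2})\}$$
for a constant $C_3$. The right side tends to one as $\eta_0\to0$, uniformly in $n$, $L$ and $\rho$. The total variation distance is therefore at most $\nu/2$ for small $\eta_0$ and large $n$. This proves (a).

Finally, in class (II),
$$\sqrt n\Delta_n=\min\Big\{\frac{\mu^2}{\sqrt n},\,\frac{\mu^4}{L\sqrt n}\Big\},$$
which diverges if and only if (5) holds. ∎
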